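# Query phase transitions of Gaussian tensor matching (Adaptive reading of fixed-order observations, Q&A)

Claude

*Autonomous unpublished manuscript*

## 1 Preliminary

**Correlated Gaussian observations with a given symmetry.**

Fix an order $m\ge2$ and a group $G$ of permutations of the $m$ modes. The free entries of a $G$-symmetric tensor are indexed by $\Omega=[n]^m/G$. The trivial group gives non-symmetric tensors, and the full group gives super-symmetric ones. Draw a uniform permutation $\pi^*$ of $[n]$ and let it act on every mode. Given $\pi^*$, let

$$\begin{pmatrix}\mathcal A_\omega\\ \mathcal B_{\pi^*\circ\omega}\end{pmatrix}\sim\mathcal N\left(\mathbf 0,\begin{pmatrix}1&\rho\\ \rho&1\end{pmatrix}\right)\quad\text{independently for }\omega\in\Omega, \tag{1}$$

where $\rho\in(0,1)$ is known. For non-symmetric tensors, Hu (2022) shows that the MLE recovers $\pi^*$ once $\rho^2\ge C_0\log n/n^{m-1}$. The MLE reads both tensors in full. **How many entries does one actually have to read?**

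**Queries.**

A query reveals one entry of $\mathcal A$ or $\mathcal B$. An algorithm may be randomized, may choose each query after seeing the earlier answers, and has unlimited computing time. Let $Q^*$ be the least number of queries with which some algorithm recovers $\pi^*$ with probability at least $1/2$.

**Layers.**

The support of $\omega$ is the set of distinct nodes in it. The $j$-th *layer* $\Omega_j$ consists of the indices whose support has size $j$. For example, $(1,1,2)\in\Omega_2$. Since all modes share one permutation, $\pi^*$ preserves each layer.

Write $(v)_j=v(v-1)\cdots(v-j+1)$. A set of $v$ nodes supports $a_j(v)_j$ indices of $\Omega_j$, where $a_j>0$ depends only on $j,m,G$. For non-symmetric tensors, $a_j$ is the Stirling number of the second kind $S(m,j)$. Put $\rho_1=1$ and

$$\rho_k^2=\frac{2\log n}{a_kn^{k-1}},\qquad q_k=n^{k/2}\rho^{-k/(k-1)},\qquad 2\le k\le m.$$

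**Conventions.**

Throughout, $b=\log n$ and $n$ is large. The positive constants $c,C$ depend only on $m$ and the parameter $\epsilon$ below. For matrices, $\|\cdot\|$ is the operator norm.

If $X-\mathbb EX=\sum_i\lambda_i(\xi_i^2-1)$ with independent standard normal $\xi_i$, then Bernstein's inequality (Boucheron et al., 2013, Chapter 2) gives

$$\mathbb P(|X-\mathbb EX|\ge z)\le2\exp\left(-\frac{z^2}{2\operatorname{Var}X+4z\max_i|\lambda_i|}\right). \tag{2}$$

Given $\pi^*$, this applies to any bilinear form $X=\langle\mathcal A,D\mathcal B\rangle$, with $\operatorname{Var}X\le(1+\rho^2)\|D\|_F^2$ and $\max_i|\lambda_i|\le\|D\|$.

## 2 Theorem

**Theorem 1** (Query complexity of tensor matching)**.** *Consider model (1) with fixed $m$ and $G$. Fix $\epsilon\in(0,1)$ and $k\in\{2,\dots,m\}$, and assume*

$$(1+\epsilon)\rho_k^2\le\rho^2\le(1-\epsilon)\rho_{k-1}^2. \tag{3}$$

*(a) Some algorithm with two rounds of queries reads at most $Cq_k(\log n)^{k/(2k-2)}$ entries, all in layer $k$, and recovers $\pi^*$ with probability $1-o(1)$.*

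*(b) If $k=2$, every algorithm with $o(n\log n/\rho^2)$ queries recovers $\pi^*$ with probability $o(1)$.*

*(c) If $k\ge3$, let an algorithm see layers $1,\dots,k-1$ of both tensors for free, make at most $q_k/\log^7n$ further adaptive queries, and output $\hat\pi$. Then there is an event $E$ of probability $1-o(1)$ such that*

$$\mathbb E\big[\,|\{i:\hat\pi(i)=\pi^*(i)\}|\;\mathbb 1_E\big]\le1+o(1).$$

Under (3), we therefore have $Q^*\asymp n\log n/\rho^2$ for $k=2$, and $Q^*=q_k$ up to logarithmic factors for $k\ge3$. To interpret (c), recall that a blind guess matches one node on average.

Evaluating $q_k$ and $q_{k+1}$ on the two sides of $\rho_k$ shows that $Q^*$ jumps by a power of $n$ at $m-2$ sharp thresholds.

**Corollary 1** (Jumps)**.** *For fixed $m$, $G$, $\epsilon\in(0,1)$ and $2\le k\le m-1$,*

$$Q^*=\begin{cases}n^{k+o(1)}&\text{if }\rho^2=(1+\epsilon)\rho_k^2,\\[2pt] n^{k+\frac{k-1}{2k}+o(1)}&\text{if }\rho^2=(1-\epsilon)\rho_k^2.\end{cases}$$

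For non-symmetric tensors of order 3, the cost jumps from $n^{2+o(1)}$ to $n^{9/4+o(1)}$ as $\rho^2$ falls through $\frac23\log n/n$. This is far above the scale $\log n/n^2$ at which the MLE starts to succeed.

*Proof of Theorem 1(a).* Let $w=\lceil K(b/\rho^2)^{1/(k-1)}\rceil$ for a large constant $K$. It suffices to use $O((nw)^{k/2})$ queries.

**Case 1: $w\le n/2$.** The first round finds $w$ correct pairs, and the second round extends them.

Let $U=\{1,\dots,\lceil\sqrt{2nw}\rceil\}$ and $W=U\cap(\pi^*)^{-1}(U)$. The size of $W$ is hypergeometric with mean at least $2w\to\infty$, so $|W|\ge w$ with high probability. Condition on such a $\pi^*$.

In the first round, read all layer-$k$ entries of both tensors supported in $U$. Among all injections $\phi$ from a subset of $U$ into $U$, maximize

$$\operatorname{score}(\phi)=\sum_{\omega\in\Omega_k:\ \operatorname{supp}\omega\subset\operatorname{dom}\phi}\left(\mathcal A_\omega\mathcal B_{\phi\circ\omega}-\rho/2\right).$$

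We show that the maximizer is $\phi^*=\pi^*|_W$. For $\phi\ne\phi^*$, let $F$ be the set on which the two agree. Put $v=\max(|\operatorname{dom}\phi|,|W|)$ and $d=v-|F|\ge1$. After the terms supported in $F$ cancel, $\operatorname{score}(\phi^*)-\operatorname{score}(\phi)$ has $R\ge a_kd(v-1)_{k-1}$ terms.

Each remaining term has mean $\rho/2$, except the terms of $\phi$ with $\phi\circ\omega=\pi^*\circ\omega$, which have mean $-\rho/2$. Such an $\omega$ contains some $i\in\operatorname{dom}\phi\setminus F$ together with the different node $(\pi^*)^{-1}(\phi(i))$. There are thus at most $Cdv^{k-2}=o(R)$ exceptions, and the difference has mean at least $\rho R/4$.

The matrix of this bilinear form satisfies $\|D\|\le2$ and $\|D\|_F^2\le R$. By (2), the difference is non-positive with probability at most $2e^{-c\rho^2R}\le2n^{-cKd}$. At most $n^{4d}$ injections have a given $d$, so for large $K$ the first round returns $\phi^*$ with high probability.

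Let $W_0$ be the first $w$ nodes of $W$. In the second round, read the layer-$k$ entries of $\mathcal A$ with exactly $k-1$ nodes in $W_0$, and those of $\mathcal B$ with exactly $k-1$ nodes in $\pi^*(W_0)$. For $i\notin W_0$ and $i'\notin\pi^*(W_0)$, extend $\pi^*|_{W_0}$ by $i\mapsto i'$ to a map $\psi$. Sum $\mathcal A_\omega\mathcal B_{\psi\circ\omega}$ over the $R'\asymp w^{k-1}$ indices just read that contain $i$.

This sum has mean $\rho R'$ if $i'=\pi^*(i)$ and mean $0$ otherwise. By (2), thresholding at $\rho R'/2$ classifies all pairs correctly with probability at least $1-2n^{2-cK}$. The two rounds use $O(|U|^k+nw^{k-1})=O((nw)^{k/2})$ queries.

**Case 2: $w>n/2$.** Now $\rho\to0$, and we can afford to read all $N=|\Omega_k|$ layer-$k$ entries of each tensor. Maximize $X_\sigma=\sum_{\omega\in\Omega_k}\mathcal A_\omega\mathcal B_{\sigma\circ\omega}$ over permutations $\sigma$. We may take $\pi^*=\mathrm{id}$. With high probability, $X_{\rm id}\ge(1-1/b)\rho N$.

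Suppose $\sigma$ moves $d\ge2$ nodes and fixes a fraction $\theta$ of $\Omega_k$. A fixed index either avoids the moved nodes or contains a moved node $i$ together with $\sigma(i)$. Hence $\theta\le(1-d/n)^2+Cd/n^2$. Since $(1-y^2)/(1+y^2)\ge1-y$ on $[0,1]$,

$$\frac{1-\theta}{1+\theta}\ge\left(1-\frac Cn\right)\frac dn.$$

The form $X_\sigma-\theta X_{\rm id}$ is centered, with $\|D\|\le2$ and $\|D\|_F^2=(1-\theta^2)N$. On the event above, $X_\sigma\ge X_{\rm id}$ forces this form to be at least $(1-\theta)(1-1/b)\rho N$. By (2) and (3), that has probability at most

$$2\exp\left(-(1-o(1))\frac{\rho^2N}{2}\cdot\frac{1-\theta}{1+\theta}\right)\le2n^{-(1+\epsilon/2)d}.$$

At most $n^d$ permutations move $d$ nodes, so a union bound finishes the proof. □

*Proof of Theorem 1(b).* Put $J=-\frac12\log(1-\rho^2)\le C\rho^2$. Given $\pi^*$ and the past, a new answer is standard normal unless its partner in (1) has already been read. If the partner had value $y$, the answer has law $N(\rho y,1-\rho^2)$, whose divergence from $N(0,1)$ is at most $J+\rho^2y^2/2$.

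Each such $y$ is used once and was conditionally standard normal when it was read. By the chain rule, $Q$ queries carry at most $Q(J+\rho^2/2)$ nats about $\pi^*$. This is $o(\log n!)$, and Fano's inequality gives the claim. □

*Proof of Theorem 1(c).* Within its budget, the algorithm can read polynomially many correlated pairs. We show that it nevertheless cannot aim at them, because the posterior of any $m$ values of $\pi^*$ stays flat.

**Step 1: parameters.** All bounds below are uniform over algorithms. We may therefore assume that the algorithm is deterministic and makes exactly $Q=\lfloor q_k/b^7\rfloor$ distinct queries. Call layers $1,\dots,k-1$ *low* and the others *high*. Set

$$s=\rho^{-2/(k-1)},\qquad M=s^k/b^{12},\qquad r=\lceil b^4\rceil.$$

From (3) and $k\ge3$,

$$n^{1/3}\le s\le n,\qquad\rho^2M=s/b^{12},\qquad\rho^3M\le b^{-12},\qquad Q^2\le n^kM/b^2. \tag{4}$$

Let $N_0(f)$ be the number of low indices supported in a given set of $f$ nodes, and let $N_0=N_0(n)$. Then $N_0(f)\le f+(f/n)^2N_0$. With $J=-\frac12\log(1-\rho^2)$, the upper bound in (3) gives

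$$\rho^2\le\frac{Cb}{n^{k-2}},\qquad\rho^4N_0\le Cb^2,\qquad JN_0(f)\le Jf+(1-\epsilon+o(1))\frac{f^2b}{n}. \tag{5}$$

**Step 2: likelihood ratios.** Let $T_t$ consist of the low entries and the first $t$ answers. Let $\mathbb P_0$ be the law under which all entries are independent standard normals. The density of a correlated pair relative to an independent pair is

$$\ell(y,z)=\exp\left(J+\frac{2\rho yz-\rho^2y^2-\rho^2z^2}{2(1-\rho^2)}\right).$$

A high index $\omega$ is a *$\pi$-match* at time $t$ if both $\mathcal A_\omega$ and $\mathcal B_{\pi\circ\omega}$ have been queried by then. We use three products of the factors $\ell(\mathcal A_\omega,\mathcal B_{\pi\circ\omega})$:

- $L_\pi$, over all low indices;
- $L_{\pi,F}$, over the low indices supported in $F\subset[n]$;
- $\Lambda_\pi(t)$, over the $\pi$-matches at time $t$.

By the chain rule, the density of a sequence of adaptive answers is the marginal density of the queried coordinates, evaluated at those answers. So, given $\pi^*=\pi$, the likelihood ratio of $T_t$ with respect to $\mathbb P_0$ is $L_\pi\Lambda_\pi(t)$.

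Let $\kappa_\pi(t)$ count the $\pi$-matches at time $t$, with weight $n^{j-k}$ for a match in layer $j$. Let $g_\pi(t)$ be the indicator that the following conditions hold:

- (G1) $\log L_{\pi,F}\le(1-\epsilon/2)|F|\log|F|$ whenever $|F|\ge n/8$;
- (G2) $\kappa_\pi(t)\le M$;
- (G3) the first $t$ answers lie in $[-b,b]$.

Note that $g_\pi(t)$ is non-increasing in $t$.

A *pin* is an injection $\phi$ from a set of at most $m$ nodes, possibly empty, into $[n]$. Averaging over uniform extensions $\pi$ of $\phi$, define

$$Z_\phi(t)=\mathbb E_{\pi\supset\phi}\big[L_\pi\Lambda_\pi(t)g_\pi(t)\big].$$

For every event $E'$ determined by $T_t$,

$$\mathbb P\big(E',\ g_{\pi^*}(t)=1,\ \pi^*\supset\phi\big)=\frac{\mathbb E_0[Z_\phi(t)\mathbb 1_{E'}]}{(n)_{|\phi|}}. \tag{6}$$

Call time $t$ *flat* if $Z_\phi(t)\le1+3/b$ for every pin. By Proposition 1 below, each $t\le Q$ is flat with $\mathbb P_0$-probability at least $1-e^{-b^3/2}$.

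**Step 3: three events of high probability under $\mathbb P$.**

*(i) The truth satisfies (G1), and all entries lie in $[-b,b]$.* The second statement is a union bound. For the first, a correlated pair has $\log\ell=J+\frac\rho2(\xi_1^2-\xi_2^2)$ with independent standard normals $\xi_1,\xi_2$. Let $|F|=f\ge n/8$. Since $fb/n\le\log f$, (5) shows that $\log L_{\pi^*,F}$ has mean at most $(1-\epsilon+o(1))f\log f$ and variance at most $2nb$. By (2), it violates (G1) with probability at most $2e^{-cnb}$. There are at most $2^n$ sets $F$.

*(ii) If $\tau\le Q$ is the first time that is not flat, then $g_{\pi^*}(\tau)=0$.* By (6), this fails with probability

$$\sum_{t=0}^Q\mathbb E_0[Z_\emptyset(t)\mathbb 1\{\tau=t\}].$$

One query creates at most one $\pi$-match, and $\ell\le2$ on $[-b,b]^2$. So $Z_\emptyset(t)\le2Z_\emptyset(t-1)\le4$ on $\{\tau=t\}$ for $t\ge1$, and these terms sum to at most $4Qe^{-b^3/2}$. For $t=0$, Proposition 2(a) gives $\mathbb E_0Z_\emptyset(0)^2\le e^{Cb^2}$. By Cauchy–Schwarz, that term is at most $e^{Cb^2-b^3/4}$.

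*(iii) The following sum is at most $M$:*

$$\Sigma=\sum_{t=1}^Q\big(\kappa_{\pi^*}(t)-\kappa_{\pi^*}(t-1)\big)\,g_{\pi^*}(t-1)\,\mathbb 1\{t-1\text{ is flat}\}.$$

The positions of the first $t$ queries are determined by $T_{t-1}$. Suppose query $t$ and an earlier query lie in layer $j$ of different tensors. They form a $\pi^*$-match only if $\pi^*$ extends one of the $j!$ bijections between their supports. By (6) and flatness, each pair of query times therefore contributes at most $\max_{k\le j\le m}2\,j!\,n^{j-k}/(n)_j\le C/n^k$ to $\mathbb E\Sigma$. Hence $\mathbb E\Sigma\le CQ^2/n^k\le CM/b^2$, and Markov's inequality applies.

**Step 4: conclusion.** Assume (i)–(iii). We show by induction that every $t\le Q$ is flat and has $g_{\pi^*}(t)=1$. If this holds at all earlier times, then $\kappa_{\pi^*}(t)\le\Sigma\le M$. So $g_{\pi^*}(t)=1$ by (i), and then $t$ is flat by (ii).

Thus $E=\{g_{\pi^*}(Q)=1,\ Q\text{ is flat}\}$ has probability $1-o(1)$. Applying (6) to the pins $i\mapsto i'$ gives

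$$\mathbb E\big[\,|\{i:\hat\pi(i)=\pi^*(i)\}|\;\mathbb 1_E\big]\le\sum_{i,i'}\frac{1+3/b}{n}\,\mathbb P_0(\hat\pi(i)=i')=1+\frac3b.\qquad\square$$

The four propositions below keep the assumptions and notation of this last proof. Proposition 1 is deduced from the other three, which do not depend on it.

Fix $t\le Q$ and omit it from $\Lambda_\pi$, $g_\pi$ and $Z_\phi$. Let $\xi$ be the vector of all high entries of both tensors. Let $P$ be the coordinate projection onto the first $t$ queries, and put $x=P\xi$. Let $S_\pi$ be the symmetric permutation matrix that exchanges the coordinates $\mathcal A_\omega$ and $\mathcal B_{\pi\circ\omega}$ for every high $\omega$. Define

$$H_\pi=\rho PS_\pi P,\qquad\Gamma(\pi,\pi')=\langle H_\pi x,H_{\pi'}x\rangle.$$

If $g_\pi=1$, then $H_\pi$ has at most $2M$ non-zero entries, all in distinct rows. Hence

$$\|H_\pi\|\le\rho,\qquad\|H_\pi\|_F^2\le2\rho^2M,\qquad\|H_\pi x\|^2\le2\rho^2Mb^2. \tag{7}$$

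Let $\operatorname{cyc}(\sigma)$ be the number of cycles of $\sigma$, fixed points included, and put $Y(\pi,\pi')=\operatorname{cyc}(\pi^{-1}\pi')$. The support of an index fixed by $\sigma$ is a union of cycles, so

$$|\{\omega\in\Omega_j:\sigma\circ\omega=\omega\}|\le C\operatorname{cyc}(\sigma)^j. \tag{8}$$

**Proposition 1** (Flatness under adaptive queries)**.** *With $\mathbb P_0$-probability at least $1-e^{-b^3/2}$, every pin satisfies $Z_\phi\le1+3/b$.*

*Proof of Proposition 1.* Write $V_\pi=L_\pi\Lambda_\pi g_\pi$ and $\Delta=\Gamma+C_1\rho^2Y^k$, with $C_1$ from Proposition 2. Condition on $T_0$ and apply Proposition 3, and then apply Proposition 2. This shows that the left sides of

$$\mathbb E_{\pi,\pi'}\big[V_\pi V_{\pi'}\,2^{Y(\pi,\pi')}e^{-\Gamma(\pi,\pi')}\big]\le e^{2b^3}, \tag{9}$$

$$\mathbb E_{\pi_1,\dots,\pi_r\supset\phi}\Big[\prod_\alpha V_{\pi_\alpha}\,\exp\Big(-\sum_{\alpha<\alpha'}\Delta(\pi_\alpha,\pi_{\alpha'})\Big)\Big]\le e^{2b^3} \tag{10}$$

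have $\mathbb P_0$-expectation at most $e^{Cb^2}$. Here the permutations are independent and uniform in their ranges. There are at most $n^C$ pins. So, outside an event of probability $n^Ce^{-b^3}$, all of the following hold:

- inequality (9), and inequality (10) for every pin;
- $\mathbb E_\pi L_\pi\le e^{b^3}$;
- the conclusion of Proposition 4 for the measure $\mu(\pi)\propto L_\pi$.

Take a pin with $Z_\phi\ge1$. Let $\nu(\pi)\propto V_\pi\mathbb 1\{\pi\supset\phi\}$, and let $\mathbb E_\nu$ denote averaging over independent samples from $\nu$. Then $\nu(\pi)\le n^mV_\pi/n!$. When $g_\pi=1$, we have $\log\Lambda_\pi\le2\rho Mb^2\le2\rho^{-2}b^{-10}$. It follows that $\nu\le\exp(\rho^{-2}b^{-9})\mu$, so Proposition 4 applies to $\nu$.

We first exclude large values of $Y$. By (9),

$$\mathbb E_\nu[2^Ye^{-\Gamma}]\le e^{3b^3}. \tag{11}$$

By (4) and (7), $\Gamma\le2s/b^{10}$ on the support of $\nu\otimes\nu$. Since $s\ge n^{1/3}$, (11) shows that $Y>s/b^9$ has probability at most $n^{-k}$. Using $\rho^2s^{k-1}=1$, $k\ge3$ and $1\le Y\le n$, we obtain

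$$\rho^2\,\mathbb E_\nu Y^k\le b^{-18}\mathbb E_\nu Y+\rho^2\le2b^{-18}\mathbb E_\nu Y. \tag{12}$$

Next we bound $\mathbb E_\nu\Gamma=\rho^2\|P\,\mathbb E_\nu S_\pi x\|^2$ layer by layer. Proposition 4 handles layer $k$. By (G2), the higher layers contain at most $M/n$ matches. By Jensen's inequality they contribute at most $2\rho^2Mb^2/n\le2b^{-10}$. Hence

$$\mathbb E_\nu\Gamma\le C\rho^2\,\mathbb E_\nu Y^k+Cb^{-6}. \tag{13}$$

Jensen's inequality in (11) gives $(\log2)\,\mathbb E_\nu Y\le\mathbb E_\nu\Gamma+3b^3$. Together with (12) and (13), this yields $\mathbb E_\nu Y\le Cb^3$, and therefore $\mathbb E_\nu\Delta\le Cb^{-6}$.

Finally, the left side of (10) equals $Z_\phi^r\,\mathbb E_\nu\exp(-\sum_{\alpha<\alpha'}\Delta(\pi_\alpha,\pi_{\alpha'}))$. One more application of Jensen's inequality gives

$$\log Z_\phi\le\frac{2b^3}{r}+\frac{r-1}{2}\,\mathbb E_\nu\Delta\le\frac2b+\frac C{b^2}.$$

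Hence $Z_\phi\le1+3/b$. □

**Proposition 2** (Moments of the low layers)**.** *There is a constant $C_1$ such that the following hold.*

*(a)* $\ \mathbb E_{\pi,\pi'}\mathbb E_0\big[L_\pi L_{\pi'}\,g_\pi(0)g_{\pi'}(0)\,2^{Y(\pi,\pi')}\big]\le e^{Cb^2}$.

*(b) For every pin $\phi$,*

$$\mathbb E_{\pi_1,\dots,\pi_r\supset\phi}\,\mathbb E_0\Big[\prod_\alpha L_{\pi_\alpha}\,\exp\Big(-C_1\rho^2\sum_{\alpha<\alpha'}Y(\pi_\alpha,\pi_{\alpha'})^k\Big)\Big]\le2.$$

*Proof of Proposition 2.* We begin with an exact formula. Let $2\le p\le r$, and suppose that $\pi_1,\dots,\pi_p$ map a set $\Omega'$ of indices onto the same set. Join $\mathcal A_\omega$ to $\mathcal B_{\pi_\alpha\circ\omega}$ for every $\omega\in\Omega'$ and every $\alpha$. This gives a $p$-regular bipartite multigraph, say with $v$ vertices, $e$ edges and adjacency matrix $\mathsf A$. Since $p\rho<1$, Gaussian integration gives

$$\mathbb E_0\prod_\alpha\prod_{\omega\in\Omega'}\ell(\mathcal A_\omega,\mathcal B_{\pi_\alpha\circ\omega})=\Big[(1-\rho^2)^{e-v}\det\big((1+(p-1)\rho^2)I-\rho\mathsf A\big)\Big]^{-1/2}.$$

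The Ihara–Bass identity (Bass, 1992) states that the bracket equals $\det(I-\rho\mathsf N)$, where $\mathsf N$ is the non-backtracking matrix on directed edges. Expanding in traces of powers of $\mathsf N$, the logarithm of the expectation is

$$\sum_{h\ge1}\frac{\rho^{2h}}{2h}\sum_{\alpha_1,\dots,\alpha_{2h}}\operatorname{fix}_{\Omega'}\big(\pi_{\alpha_{2h}}^{-1}\pi_{\alpha_{2h-1}}\cdots\pi_{\alpha_2}^{-1}\pi_{\alpha_1}\big). \tag{14}$$

The inner sum is over sequences whose cyclically adjacent terms differ, and $\operatorname{fix}_{\Omega'}$ counts fixed indices in $\Omega'$.

(a) Let $F$ be the set of nodes on which $\pi$ and $\pi'$ agree, and let $f=|F|$. Then $L_\pi L_{\pi'}$ is $L_{\pi,F}^2$ times an independent factor. That factor involves the set $\Omega'$ of low indices not supported in $F$, and we apply (14) to it with $p=2$.

An index of $\Omega'$ fixed by $\sigma=\pi^{-1}\pi'$ contains two distinct nodes $i$ and $\sigma(i)$. There are at most $Cn^{k-2}$ such indices. By (5), the sum (14) is at most $C\rho^2n^{k-2}+\rho^4N_0\le Cb^2$.

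It remains to bound the contribution of $L_{\pi,F}^2$.

- If $f\ge n/8$, keep only the constraint that (G1) puts on this $F$. Since $\mathbb E_0L_{\pi,F}=1$, the truncated second moment is at most $f^{(1-\epsilon/2)f}$.
- If $3\le f<n/8$, then $fb/n\le(1/8+o(1))\log f$, because $y/\log y$ increases for $y\ge3$. So (5) gives $\mathbb E_0L_{\pi,F}^2=e^{2JN_0(f)}\le f^{f/2}$.
- If $f\le2$, then $\mathbb E_0L_{\pi,F}^2\le2$.

The sum of $2^{\operatorname{cyc}(\sigma)}$ over the permutations of $u$ points is $(u+1)!$. Hence $\mathbb E_{\pi,\pi'}[2^Y\mathbb 1\{|F|=f\}]\le(n+1)2^f/f!$. The expectation in (a) is therefore at most

$$2(n+1)e^{Cb^2}\sum_{f\ge0}\frac{2^ff^{(1-\epsilon/2)f}}{f!},$$

and the series converges.

(b) Apply (14) to all low indices, with $p=r$. By (8), the term $h=1$ is at most $C_1\rho^2\sum_{\alpha<\alpha'}Y(\pi_\alpha,\pi_{\alpha'})^k$ for a suitable $C_1$. The terms $h\ge3$ sum to at most $2r^6\rho^6N_0=o(1)$.

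The term $h=2$ is always at most $r^4\rho^4N_0\le Cb^{18}$. If each of its words has at most $\sqrt n$ cycles, then by (5) and (8) it is at most $Cr^4\rho^4n^{(k-1)/2}=o(1)$.

Let $\sigma$ be uniform among the permutations fixing $\operatorname{dom}\phi$ pointwise. A word of length four in which some letter occurs exactly once has the law of $\sigma$. Every other admissible word of length four has the law of $\sigma^2$. We have $\operatorname{cyc}(\sigma^2)\le2\operatorname{cyc}(\sigma)$ and $\mathbb E\,2^{\operatorname{cyc}(\sigma)}\le2^m(n+1)$. The expectation in (b) is thus at most

$$e^{o(1)}+e^{Cb^{18}}r^4\,2^m(n+1)\,2^{-\sqrt n/2}=1+o(1).\qquad\square$$

**Proposition 3** (Products of adaptive likelihood ratios)**.** *For $2\le p\le r$ and any fixed $\pi_1,\dots,\pi_p$,*

$$\mathbb E_0\Big[\prod_\alpha\Lambda_{\pi_\alpha}g_{\pi_\alpha}\,\exp\Big(-\sum_{\alpha<\alpha'}\Gamma(\pi_\alpha,\pi_{\alpha'})\Big)\,\Big|\,T_0\Big]\le e^{Cb^2}\prod_\alpha g_{\pi_\alpha}(0).$$

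*Proof of Proposition 3.* Plant all $p$ permutations at once, by giving $\xi$ the law $\mathcal N(0,I+\rho\sum_\alpha S_{\pi_\alpha})$. This is a valid law because $p\rho\le1/2$. Put $H=\sum_\alpha H_{\pi_\alpha}$. The likelihood ratio of the first $t$ answers under this law, relative to $\mathbb P_0$, is $e^{\Phi(H)}$, where

$$\Phi(H)=-\tfrac12\log\det(I+H)+\tfrac12x^\top\big(I-(I+H)^{-1}\big)x.$$

Hence $\mathbb E_0[e^{\Phi(H)}\mid T_0]=1$. For a single permutation, $e^{\Phi(H_\pi)}=\Lambda_\pi$.

Since $\operatorname{tr}H=0$ and $I-(I+H)^{-1}=H-H^2+H^3(I+H)^{-1}$,

$$\Phi(H)=\tfrac12x^\top Hx-\tfrac12\|Hx\|^2+\tfrac14\|H\|_F^2+O\big(\|H\|(\|Hx\|^2+\|H\|_F^2)\big).$$

Suppose all $g_{\pi_\alpha}=1$. Apply this expansion to $H$ and to each $H_{\pi_\alpha}$, and use (7):

$$\Phi(H)=\sum_\alpha\log\Lambda_{\pi_\alpha}-\sum_{\alpha<\alpha'}\Gamma(\pi_\alpha,\pi_{\alpha'})+\frac12\sum_{\alpha<\alpha'}\operatorname{tr}(H_{\pi_\alpha}H_{\pi_{\alpha'}})+O(p^3\rho^3Mb^2).$$

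The traces are non-negative, and the error is $O(b^2)$ by (4). The integrand in the proposition is therefore at most $e^{Cb^2}e^{\Phi(H)}\prod_\alpha g_{\pi_\alpha}(0)$. Taking the conditional expectation finishes the proof. □

**Proposition 4** (Averages of permuted observations)**.** *Let $\mu$ be a probability measure on permutations that is determined by $T_0$, and let $\beta=\rho^{-2}b^{-9}$. Let $x^{(k)}$ be the layer-$k$ part of $x$. With $\mathbb P_0$-probability at least $1-n^ke^{-b^3}$, all probability measures $\nu\le e^\beta\mu$ simultaneously satisfy*

$$\big\|\mathbb E_\nu S_\pi x^{(k)}\big\|^2\le C\,\mathbb E_\nu Y(\pi,\pi')^k+C\rho^{-2}b^{-6}.$$

*Proof of Proposition 4.* We use two published results.

First, let $\mathcal M$ be a set of matrices of operator norm at most 1, with covering numbers $\mathcal C(\theta)$ in that norm. For a standard Gaussian vector $\xi$, Krahmer et al. (2014, Theorem 3.5(a) and (2.1)) give

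$$\mathbb E\sup_{D\in\mathcal M}\|D\xi\|\le C\sup_{D\in\mathcal M}\|D\|_F+C\int_0^1\sqrt{\log\mathcal C(\theta)}\,d\theta. \tag{15}$$

Second, the average of $p$ independent centered symmetric $N\times N$ matrices of norm at most 2 has norm at least $z$ with probability at most $2Ne^{-pz^2/32}$ (Tropp, 2012, Theorem 1.3).

Condition on $T_0$, and restrict all vectors and matrices to layer $k$, of dimension $N=2|\Omega_k|$. Write $\bar S_\nu=\mathbb E_\nu S_\pi$.

Let $0<\theta\le1$ and $p=\lceil Cb/\theta^2\rceil$. By the second result, $p^{-1}\sum_{\alpha\le p}S_{\pi_\alpha}$ lies within $\theta/2$ of $\bar S_\nu$ with $\nu^{\otimes p}$-probability at least $1/2$. If $\nu\le e^\beta\mu$, the same event has $\mu^{\otimes p}$-probability at least $e^{-p\beta}/2$. These events are disjoint for matrices $\bar S_\nu$ more than $\theta$ apart. Hence every subset of $\{\bar S_\nu:\nu\le e^\beta\mu\}$ satisfies

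$$\log\mathcal C(\theta)\le C\beta b/\theta^2.$$

For $\theta\le N^{-2}$, use the volume bound $\log\mathcal C(\theta)\le N^2\log(3/\theta)$ instead. The integral in (15) is then at most $C\sqrt{\beta b^3}$.

For each integer $1\le f\le\lceil\sqrt N\rceil$, define

$$\Psi_f(y)=\sup\{\|\bar S_\nu y\|:\ \nu\le e^\beta\mu,\ \|\bar S_\nu\|_F\le f\},$$

with $\sup\emptyset=0$. This function is convex and 1-Lipschitz. By (15), $\mathbb E_0\Psi_f(\xi)\le C(f+\sqrt{\beta b^3})$.

Under $\mathbb P_0$, the unread entries remain standard normal given $T_t$, so $x=\mathbb E_0[\xi\mid T_t]$. Jensen's inequality and Gaussian concentration give, for $\lambda>0$,

$$\mathbb E_0e^{\lambda\Psi_f(x)}\le\mathbb E_0e^{\lambda\Psi_f(\xi)}\le\exp\big(\lambda\,\mathbb E_0\Psi_f(\xi)+\lambda^2/2\big).$$

So $\Psi_f(x)\le C(f+\sqrt{\beta b^3})+\sqrt{2b^3}$ for all $f$, outside an event of probability at most $n^ke^{-b^3}$.

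Given $\nu$, take $f=\lceil\|\bar S_\nu\|_F\rceil$. By (8), $\|\bar S_\nu\|_F^2=\mathbb E_\nu\operatorname{tr}(S_\pi S_{\pi'})\le C\,\mathbb E_\nu Y^k$. Since $\beta\ge1$ and $\beta b^3=\rho^{-2}b^{-6}$, the claim follows. □

## 3 Q&A

1. **Does symmetry change the number of queries?**

   Symmetry leaves $q_k$ unchanged, but it moves the jumps. Non-symmetric tensors have $a_k=S(m,k)$, while super-symmetric tensors have $a_k=\binom{m-1}{k-1}/k!$.

   Hu (2022) argues that non-symmetric observations are easier to match. Measured in queries, the advantage can be a power of $n$. Take $m=3$ and $\rho^2=\log n/n$. The threshold $\rho_2^2$ is $\frac23\log n/n$ without symmetry and $2\log n/n$ with full symmetry. Therefore **$Q^*=n^{2+o(1)}$ for non-symmetric tensors and $Q^*=n^{9/4+o(1)}$ for super-symmetric tensors, at the same correlation.**

2. **Does it matter that the modes share one permutation?**

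   Yes. Suppose each mode of a non-symmetric tensor has its own independent uniform permutation. Then a given entry of $\mathcal A$ and a given entry of $\mathcal B$ are partners with probability $n^{-m}$. Couple the answers with independent standard normals until the first pair of partners is read. The coupling fails with probability at most $Q^2/n^m$.

   So recovery needs at least order $n^{m/2}$ queries for every $\rho$. With a shared permutation and constant $\rho$, Theorem 1 gives $\Theta(n\log n)$ for every fixed order.

3. **Is the second round needed?**

   Yes, away from the lower end of (3). Suppose all $Q$ queries are chosen in advance, and let $N_0$ count the indices in layers below $k$. The expected number of partner pairs read is at most $N_0+CQ^2/n^k$. The information about $\pi^*$ is at most $J$ times this number, and (3) gives $JN_0\le(1-\epsilon+o(1))\log n!$.

   By Fano's inequality, success with probability $1-o(1)$ requires
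   $$Q\ge c\,n^{(k+1)/2}\sqrt{\log n}\,/\rho.$$
   This exceeds the two-round bound by a factor of order $(\rho/\rho_k)^{1/(k-1)}$. By Theorem 1, further rounds save at most logarithmic factors.

4. **What was known, and which ideas are borrowed?**

   For fully observed symmetric matrices, Ganassali (2020) and Wu et al. (2022) found the sharp recovery threshold $4\log n/n$. This is our $\rho_2^2$ when $m=2$ and $a_2=1/2$. Case 2 of part (a) is the order-$k$ analogue of their positive result. The truncation (G1) is adapted from the conditional second moment argument of Wu et al. (2023).

   The closest work on partial observation is Huang and Yang (2025). They sample a random induced subgraph on $u$ nodes from each of two Gaussian matrices. For $\rho$ bounded away from 1, they show that correlation becomes detectable at $u^2\asymp n\log n/\rho^2$. Our first round is an order-$k$ recovery version of their scan statistic, and our second round is the usual seeded step (see, for example, Mossel and Xu, 2020). Their lower bound concerns one non-adaptive design for matrices, and the jumps of Corollary 1 first occur at order 3.

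   Fischer and Matsliah (2008) studied the worst-case query complexity of testing graph isomorphism. Rácz and Schiffer (2019) and Huleihel et al. (2021) proved adaptive lower bounds for planted subgraphs by controlling the queries that hit the planted structure. The count $\kappa_\pi$ follows that idea. The covering argument in Proposition 4 is a form of Maurey's empirical method. To our knowledge, the jumps, the adaptive lower bound (c), and the flatness argument behind it are new.

5. **What is left open?**

   For $k\ge3$, our upper and lower bounds differ by a power of $\log n$. We do not determine $Q^*$ inside the windows $\rho^2=(1+o(1))\rho_k^2$, or when $\rho\to1$. The first round uses exhaustive search, so the query complexity of polynomial-time algorithms is also open.

## References

Bass, H. (1992). The Ihara–Selberg zeta function of a tree lattice. *International Journal of Mathematics*, 3(6):717–797.

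Boucheron, S., Lugosi, G., and Massart, P. (2013). *Concentration Inequalities: A Nonasymptotic Theory of Independence*. Oxford University Press.

Fischer, E. and Matsliah, A. (2008). Testing graph isomorphism. *SIAM Journal on Computing*, 38(1):207–225.

Ganassali, L. (2020). Sharp threshold for alignment of graph databases with Gaussian weights. *arXiv preprint arXiv:2010.16295*.

Hu, J. (2022). MLE phase transition of Gaussian tensor matching (Positive part of non-symmetric observations, Q&A). Note dated May 17, 2022.

Huang, D. and Yang, P. (2025). Sample complexity of correlation detection in the Gaussian Wigner model. *arXiv preprint arXiv:2505.14138*.

Huleihel, W., Mazumdar, A., and Pal, S. (2021). Random subgraph detection using queries. *arXiv preprint arXiv:2110.00744*.

Krahmer, F., Mendelson, S., and Rauhut, H. (2014). Suprema of chaos processes and the restricted isometry property. *Communications on Pure and Applied Mathematics*, 67(11):1877–1904. Numbering as in arXiv:1207.0235.

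Mossel, E. and Xu, J. (2020). Seeded graph matching via large neighborhood statistics. *Random Structures & Algorithms*, 57(3):570–611.

Rácz, M. Z. and Schiffer, B. (2019). Finding a planted clique by adaptive probing. *arXiv preprint arXiv:1903.12050*.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12(4):389–434.

Wu, Y., Xu, J., and Yu, S. H. (2022). Settling the sharp reconstruction thresholds of random graph matching. *IEEE Transactions on Information Theory*, 68(8):5391–5417.

Wu, Y., Xu, J., and Yu, S. H. (2023). Testing correlation of unlabeled random graphs. *The Annals of Applied Probability*, 33(4):2519–2558.
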